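# How Many Pluses? The Posterior Depth of the Horseshoe Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horseshoe prior has one half-Cauchy factor in each local scale and the horseshoe+ has two. We ask how many factors the data select when this depth is given a prior. For $p$ signals among $n$ normal means, the answer depends on the geometric mean of the signals above the threshold $t=\sqrt{2\log(n/p)}$. If it is below $e\,t$, the posterior selects the ordinary horseshoe. If it is above $e\,t$, the depth diverges as an explicit multiple of $\log(n/p)$. The horseshoe+ can be selected only at the transition. We resolve the transition for signals of equal size: each further $4e^2$ of squared signal adds exactly one factor. We also find the exact first-order squared error, posterior spread and number of false discoveries. They are the same at every fixed depth, and above the transition a learned depth strictly reduces all three.

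## 1 Introduction

Suppose that $y_i\sim\mathcal N(\theta_i,1)$ independently for $i=1,\dots,n$, and that the true mean vector $\theta_0$ has $p=p_n=o(n)$ non-zero entries. We write
$$\mu=p/n,\qquad \rho=\log(1/\mu),\qquad t=\sqrt{2\rho}.$$
Signals well above $t$ can be separated from the noise, and signals well below $t$ cannot.

The horseshoe prior of Carvalho et al. (2010) gives each $\theta_i$ a normal distribution whose scale is a global parameter $\tau$ times a half-Cauchy variable. Bhadra et al. (2015) obtained the horseshoe+ by multiplying in a second half-Cauchy variable, and reported gains in estimation and testing. They closed by suggesting products of $k$ such variables, with the universal prior of Rissanen (1983) on $k$.

Later comparisons of the two priors concern worst-case risk. Van der Pas et al. (2016) gave the same contraction bound for both. Han (2026) showed that, at oracle values of $\tau$, the worst-case risk of the horseshoe+ exceeds that of the horseshoe by $(2+o(1))p/\rho^2$. These results do not say which prior a given data set supports. To our knowledge, neither the Bayes factor between the two priors nor the posterior distribution of $k$ has been studied.

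The purpose of this article is to determine both. At every fixed depth the prior has Cauchy tails up to a logarithmic factor, so the depth might seem to be a minor parameter. But when $k$ grows together with $\log(1/\tau)$, the logarithmic factors accumulate into a change of tail exponent. The posterior uses this freedom exactly when the signals look heavier than Cauchy.

Section 2 reviews related work, and Section 3 describes the hierarchy and its tails. Section 4 contains the main results, which are as follows.

1. The posterior depth is either one or of order $\log(n/p)$. The transition occurs when the geometric mean of the detectable signals is $e\,t$.
2. We give the asymptotic Bayes factor of each fixed depth against the horseshoe.
3. For equal signals at the transition, every depth is selected in turn. The horseshoe+ is selected on an explicit interval of squared signal sizes, of length $4e^2$.
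4. For well-separated signals, every fixed depth has squared error asymptotic to $2p$. With a learned depth the error is asymptotic to $(1+a_*)p$, where $a_*<1$ above the transition.

Section 5 evaluates the formulas, and Section 6 discusses their limits.

## 2 Fixed and learned shapes

For a local prior of fixed shape, the role of the global scale is well understood.

1. Van der Pas et al. (2017) bounded the learned $\tau$ for the horseshoe and derived adaptive contraction rates.
2. Song (2020) showed that the polynomial order of the tail affects the constant in the contraction rate.
3. Han (2026) computed the risk at the zero coordinates for a fixed log-regular prior and a deterministic $\tau$.
4. Wakayama (2026) showed that this risk is of order $p$ for the horseshoe with a half-Cauchy prior on $\tau$ and strong signals. A hyperprior that penalizes weak shrinkage makes it $o(p)$.

Shapes have also been learned. Schmidt and Makalic (2018) wrote the horseshoe and horseshoe+ in terms of hyperbolic secant laws for the log-scale, a view that we adopt, and put a prior on the spread of the log-scale. Lee et al. (2024) put a prior on an explicit tail index.

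The closest model to ours is that of Wakayama (2026), who learns the number of factors in a product of *normal* variables. That product has no separate global scale, and the number of factors serves as the sparsity parameter. A product of half-Cauchy variables has median one at every depth. Sparsity must then be learned through $\tau$, and the question is what remains for the depth to learn.

Our limiting objects are the inverse-power exceedance measures of McCullagh and Polson (2018). The proofs split the likelihood at a threshold, as in Johnstone and Silverman (2004).

## 3 The horseshoe of unknown depth

We consider the hierarchy
$$
(\theta_i\mid\lambda_i)\sim\mathcal N(0,\lambda_i^2),\qquad \lambda_i=\tau\,\eta_{i1}\cdots\eta_{ik},\qquad \eta_{ij},\tau\sim C^+(0,1),\qquad k\sim Q,
\tag{3.1}
$$
where $k$, $\tau$ and the $\eta_{ij}$ are independent. Depth $k=1$ is the horseshoe and depth $k=2$ is the horseshoe+. The law $Q$ is fixed and satisfies $Q(k)\ge e^{-Ck}$ for some $C$ and all $k\geq1$. Rissanen's prior and the geometric priors qualify.

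With $\kappa_i=1/(1+\lambda_i^2)$, the posterior mean is $\hat\theta_i=\{1-\mathbb E(\kappa_i\mid y)\}y_i$. The usual testing rule is
$$\text{reject }H_{0i}:\theta_i=0\quad\text{if}\quad 1-\mathbb E(\kappa_i\mid y)>\tfrac12.\tag{3.2}$$

### 3.1 Tail profile

Let $f_k$ be the density of $\log(\eta_{i1}\cdots\eta_{ik})$, and let $a_k=-f_k'/f_k$ be its local tail index. Put
$$\alpha_k(x)=\frac2\pi\arctan\frac{2x}{\pi k},\qquad I(a)=\frac{\pi a}2\tan\frac{\pi a}2+\log\cos\frac{\pi a}2 .$$
The function $I$ increases from $0$ to $\infty$ on $(0,1)$.

**THEOREM 3.1.** *For all $k\ge1$ and $x>0$,*
$$\alpha_k(x)\le a_k(x)\le\min\{1,\alpha_k(x)+2/x\},$$
$$\tfrac12x\,\alpha_k(x)\le kI(\alpha_k(x))\le-\log f_k(x)\le kI(\alpha_k(x))+C\log(2+k+x),$$
*with $C$ universal. If $x_n\to\infty$ and $a_{k_n}(x_n)\to a$, then $f_{k_n}(x_n+x)/f_{k_n}(x_n)\to e^{-ax}$ for every real $x$.*

The proof is in Appendix A.1. The theorem is a saddlepoint approximation (Daniels, 1954) that is uniform in $k$ and $x$. Near the threshold $t$, the prior looks like a Pareto law with index $\alpha_k(\log(t/\tau))$. This index tends to one at any fixed depth, while growing depths reach every value in $(0,1)$.

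## 4 Theoretical properties of the posterior

We work on the scale at which signals are comparable to the threshold.

**ASSUMPTION 1.** *We have $\mu\to0$ and $p/\log n\to\infty$. The empirical distribution of the $p$ non-zero values $|\theta_{0i}|/t$ has bounded fourth moments and converges weakly to a law $F$, with $F(\{1\})=0$ and $q:=F((1,\infty))>0$.*

Signals below the threshold are allowed, and $q$ is the fraction above it. Define
$$\ell=\frac1q\int_{(1,\infty)}\log u\,dF(u),\qquad a_*=\min(1,1/\ell).$$
The detectable signals have geometric mean asymptotic to $e^\ell t$. The number $1/\ell$ is the limit of the tail-index estimator of Hill (1975) applied to them.

We write $\Pi(\cdot\mid y)$ for the posterior. Limits of data-dependent quantities are in probability under $\theta_0$. We say that $X_n\to c$ *a posteriori* if $\Pi(|X_n-c|>\epsilon\mid y)\to0$ for every $\epsilon>0$.

### 4.1 The selected depth

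**THEOREM 4.1.** *Suppose that Assumption 1 holds.*

1. *If $\ell<1$, then $\Pi(k=1\mid y)\to1$.*
2. *If $\ell=1$, then $k/\rho\to0$ a posteriori.*
3. *If $\ell>1$, then a posteriori*
$$\frac k\rho\to\frac1{I(a_*)},\qquad \frac{\log(1/\tau)}\rho\to\frac{(\pi/2)\tan(\pi a_*/2)}{I(a_*)}>1.$$

*In particular, the posterior probability of the horseshoe+ tends to zero whenever $\ell\ne1$.*

The proof is in Appendix A.3.

**REMARK 4.1.** The constant $e$ has a simple source. Under a Cauchy tail, the logarithm of $|\theta|/t$, given $|\theta|>t$, is standard exponential. The horseshoe therefore predicts a geometric mean of $e\,t$. Additional factors can only raise this prediction.

**REMARK 4.2.** At a fixed depth, $\tau$ can be read as the proportion of signals, up to logarithmic factors. Part 3 shows that this reading fails when the depth is learned, since $\tau$ is then a strictly higher power of $p/n$.

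### 4.2 Bayes factors

Let $\mathrm{BF}_k$ be the Bayes factor of depth $k$ against depth one, with $\tau\sim C^+(0,1)$ in both models.

**THEOREM 4.2.** *Under Assumption 1, for each fixed $k\ge2$,*
$$\log\mathrm{BF}_k=(k-1)\Big[\{q(\ell-1)+o_P(1)\}\frac p\rho-\log\rho\Big].$$

The proof is in Appendix A.3. At this order, each added factor contributes the same amount of evidence. So when the leading terms favor the horseshoe+ over the horseshoe, they also favor depth three over the horseshoe+.

### 4.3 The horseshoe+ window

A finite depth greater than one can be selected only when $\ell=1$. For equal signals we can say which depth it is.

**THEOREM 4.3.** *Suppose that $\mu\to0$ and $p/\rho^3\to\infty$, and that every non-zero mean has absolute value $A=A_n$, where for some $\zeta\in\mathbb R$*
$$A^2=6+e^2\Big\{2\rho+\log\frac{4\rho}\pi+4\zeta-9\Big\}+o(1).$$
*If $k^*$ is the unique positive integer nearest to $\zeta$, then $\Pi(k=k^*\mid y)\to1$.*

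The proof is in Appendix A.4. In particular, the posterior selects the horseshoe+ when
$$-3<\lim_{n\to\infty}\Big\{\frac{A^2-6}{e^2}-2\rho-\log\frac{4\rho}\pi\Big\}<1.\tag{4.1}$$
It selects the horseshoe when this limit is finite and below $-3$, depth three when it lies in $(1,5)$, and so on. The boundaries do not depend on $Q$.

### 4.4 Squared error and false discoveries

**THEOREM 4.4.** *Suppose that Assumption 1 holds. Put $a=a_*$ for the prior (3.1), and $a=1$ if $k$ is instead held at any fixed value. Then:*

1. $\displaystyle\sum_{i:\theta_{0i}=0}\hat\theta_i^2=\{a+o_P(1)\}\,qp$.
2. *Rule (3.2) makes $\{1+o_P(1)\}qp$ true discoveries and $\{a+o_P(1)\}\,qp/(2\rho)$ false discoveries.*
3. $\displaystyle\sum_{i:\theta_{0i}=0}\mathbb E(\theta_i^2\mid y)=\Big\{\frac a{2-a}+o_P(1)\Big\}\,2qp\rho$.
4. *If all non-zero means satisfy $|\theta_{0i}|\ge(1+\delta)t$ for a fixed $\delta>0$, then*
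$$\frac{\|\hat\theta-\theta_0\|^2}p\to1+a,\qquad \frac{\mathbb E(\|\theta-\theta_0\|^2\mid y)}{2p\rho}\to\frac a{2-a}.$$

The proof is in Appendix A.5. Once $\tau$ is learned, no fixed number of pluses changes any of these constants. When $\ell>1$, learning the depth divides the fitted noise and the false discoveries by $\ell$, with no first-order loss of power. It divides the posterior spread at the zero coordinates by $2\ell-1$.

**REMARK 4.3.** Part 2 conflicts with the type-I error bound of order $\tau^2$ in the arXiv version of Bhadra et al. (2015). That bound rests on the estimate $\mathbb P(\kappa_i<\epsilon\mid y_i,\tau)=O(\tau^2)$. However, their density for $\lambda_i$ makes this probability of exact order $\tau\log(1/\tau)$ at fixed $y_i$. We do not use the estimate.

## 5 Numerical examples

The figures here are evaluations of the limiting formulas, not simulations. Table 1 treats signals of a common size $A$, for which $\ell=\log(A/t)$.

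**Table 1.** Limits under the learned depth. At every fixed depth, the last two columns equal 2 and 1.

| $A/t$ | depth | $\log(1/\tau)/\rho$ | squared error $/\,p$ | posterior MSE $/\,(2p\rho)$ |
|---|---|---|---|---|
| in $(1,e)$ | $1$ | 1 | 2 | 1 |
| 3 | $0.12\rho$ | 1.36 | 1.91 | 0.84 |
| 5 | $1.16\rho$ | 2.69 | 1.62 | 0.45 |
| 10 | $3.32\rho$ | 4.24 | 1.43 | 0.28 |
| 100 | $16.2\rho$ | 9.03 | 1.22 | 0.12 |

At $\mu=0.01$, the window (4.1) evaluates to about $8.1<A<9.7$.

In the two-groups framework of Bogdan et al. (2011), the signals are $\mathcal N(0,\psi^2)$ with $\psi/t\to\sigma\in(0,\infty)$. Then $F$ is the law of $\sigma|Z|$, with $Z$ standard normal, and the transition $\ell=1$ occurs at $\sigma\approx3.07$.

## 6 Discussion

In the half-Cauchy hierarchy, the depth and the global scale jointly fit a Pareto law to the observations above the threshold, with index constrained to be at most one. When the constraint binds, the posterior returns the horseshoe. When it does not, no bounded depth is enough. The horseshoe+ is the first step between these two regimes.

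Our results hold along sequences of mean vectors, and we make no claim about worst-case risk. Nor do we claim that $1+a_*$ is the best constant available for strong signals, since the penalized hyperpriors of Wakayama (2026) reach the oracle value one. Theorem 4.4 measures what the depth achieves under the default prior on $\tau$. The error terms decay only logarithmically in $n/p$, so the formulas may be rough at moderate sample sizes.

Two cases remain open. When $p=O(\log n)$, the hyperpriors compete with the likelihood at first order. When each coordinate has its own depth, the log-concavity used below may fail.

## A Proofs of theorems

Throughout, $Z$ is standard normal with density $\phi$, and $M_a=\mathbb E|Z|^a$. The letters $c,C$ denote positive constants, and inequalities involving $n$ are meant for large $n$. A coordinate with $\theta_{0i}=0$ is called a null.

### A.1 Proof of Theorem 3.1

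The density $f_1(x)=\operatorname{sech}(x)/\pi$ is even and log-concave, with variance $\pi^2/4$. Hence its $k$-fold convolution $f_k$ is even and log-concave. Moreover $ck^{-1/2}\le f_k(0)\le1/\pi$, where the lower bound follows from Chebyshev's inequality. The convolution is known explicitly (Harkness and Harkness, 1968; see also Bourgade et al., 2007):
$$f_k(x)=\frac{2^{k-1}}{\pi^2\Gamma(k)}\Big|\Gamma\Big(\frac k2+\frac{ix}\pi\Big)\Big|^2.\tag{A.1}$$
The product formula $|\Gamma(r+is)|^2=\Gamma(r)^2\prod_{j\ge0}\{1+s^2/(r+j)^2\}^{-1}$ gives
$$a_k(x)=\sum_{j\ge0}\frac{2x}{x^2+\pi^2(k/2+j)^2}.$$
For $x>0$ the terms decrease in $k$, so $a_k\le a_1=\tanh\le1$. They also decrease in $j$, and their integral over $j\in(0,\infty)$ is $\alpha_k(x)$. Therefore
$$0\le a_k(x)-\alpha_k(x)\le\frac{2x}{x^2+\pi^2k^2/4},$$
which proves the first display of the theorem.

For the second, integrate this inequality and use the bounds on $f_k(0)$. We have $\int_0^x\alpha_k=kI(\alpha_k(x))$, and this is at least $x\alpha_k(x)/2$ by concavity.

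Finally, $0\le\alpha_k'(x)\le1/(\pi x)$. Hence $a_{k_n}(x_n+x)\to a$ locally uniformly in $x$, and integration gives the last claim. ∎

### A.2 The marginal likelihood

**Notation.** We use the coordinate $x=\log(\lambda/t)$. Let $\phi_x$ be the $\mathcal N(0,1+t^2e^{2x})$ density, and put
$$B(x)=\min(1,e^{2x}),\qquad G(x)=\mathbb P(|Z|>e^{-x})\le B(x).$$
Let $\mathcal X$ be the space of functions $h$ with $\|h\|=\int|h|B\,dx<\infty$. For $h\in\mathcal X$ define
$$g[h]=\mu\int(\phi_x-\phi)h(x)\,dx,\qquad m[h]=\phi+g[h],$$
$$v(h)=\int Gh\,dx,\qquad J[h](u)=\int e^{-x}\phi(ue^{-x})h(x)\,dx.$$

To the hyperparameters $(k,\tau)$ we attach
$$x_0=\log(t/\tau),\qquad h(x)=f_k(x_0+x)/\mu,\qquad \nu=h(0),\qquad a=a_k(x_0).$$
Then $m[h]$ is the marginal density of $y_i$ given $(k,\tau)$. The prior density of $x_0$ is $\operatorname{sech}(x_0-\log t)/\pi$.

The limits of these functions $h$ will be the Pareto functions $h_{v,a}(x)=(va/M_a)e^{-ax}$. They belong to $\mathcal X$ for $0<a<2$, and
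$$v(h_{v,a})=v,\qquad J[h_{v,a}](u)=\tfrac12va\,u^{-1-a}.$$

**Kernel bounds.** Put $\langle y\rangle=(1+y^2)^{1/2}$ and $W(y)=\langle y\rangle^{-1}+t^2\langle y\rangle^{-3}$. The derivative of the $\mathcal N(0,\sigma^2)$ density with respect to $\sigma^2$ is at most $C(\sigma^2+y^2)^{-3/2}$ in absolute value. So, with $\lambda=te^x$,
$$|\phi_x(y)-\phi(y)|\le C\min\{\lambda^2\langle y\rangle^{-3},\langle y\rangle^{-1}\}\le CB(x)W(y).\tag{A.2}$$
In particular $|g[h]|\le C\mu\|h\|W$. Since $e^{t^2/2}=1/\mu$,
$$\sup_{|y|\le t}\frac{\mu W}\phi\le\frac Ct,\qquad \mu\int_{|y|\le t}\frac{W^2}\phi\le\frac C{t^3}.\tag{A.3}$$
By (A.2) and dominated convergence, $h_n\to h$ in $\mathcal X$ implies
$$(t/\mu)\,g[h_n](ut)\to J[h](u)\quad\text{locally uniformly in }u>0.\tag{A.4}$$

**LEMMA A.1.** *Under Assumption 1, the following hold in probability.*

*(a) The measure $p^{-1}\sum_{|y_i|>t}\delta_{|y_i|/t}$ converges weakly to the restriction of $F$ to $(1,\infty)$, and its fourth moment is at most $C+o(1)$.*

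*(b) $\displaystyle\sup_x\frac1{B(x)}\Big|\frac1n\sum_{|y_i|\le t}\Big\{\frac{\phi_x(y_i)}{\phi(y_i)}-1\Big\}+G(x)\Big|\to0$.*

*(c) $p^{-1}\sum_{|y_i|\le t}(\mu W/\phi)^2(y_i)\to0$.*

*Proof.* For a signal, $|y_i|/t-|\theta_{0i}|/t$ has fourth moment $O(t^{-4})$. The expected contribution of the nulls to the fourth moment in (a) is at most $\mu^{-1}\mathbb E\{(Z/t)^4;|Z|>t\}=O(1/t)$. Since $F(\{1\})=0$, this proves (a).

Part (c) follows from the first bound in (A.3) for the signals and the second for the nulls.

In (b), the signals contribute $O(1/t)$ by (A.2) and (A.3). For the nulls, put $z=\lambda^2/(1+\lambda^2)$ and $\kappa=1-z$. The summand is
$$R_z(y)=(\sqrt\kappa\,e^{zy^2/2}-1)1\{|y|\le t\}.$$
The function $\gamma(s)=\mathbb P(sZ^2>1)$ has two bounded derivatives on $[0,\infty)$, and $G(x)=\gamma(e^{2x})$. Hence
$$\mathbb ER_z(Z)=\gamma(t^{-2})-\gamma(e^{2x}+t^{-2})=-G(x)+O(B(x)/t^2).$$

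Let $U(z)$ be the centered average of $R_z$ over the nulls, so that $U(0)=0$. For $z\le1/4$, the first two $z$-derivatives of $R_z(Z)$ have bounded second moments. Thus $\sup_{z\le1/4}|U(z)|/z=O_P(n^{-1/2})$. This suffices on that range, because $B\ge z/t^2$.

For $z\ge1/4$ we have $1/B\le1+4\kappa t^2$ and $\mathbb E(e^{zZ^2};|Z|\le t)\le t(1+\mu^{-1}e^{-\kappa t^2})$. Therefore
$$\mathbb E|U'(z)|\le C(t/n)^{1/2}\kappa^{-1/2}(1+\kappa t^2)(1+\mu^{-1/2}e^{-\kappa t^2/2}),$$
$$\mathbb E\int_{1/4}^1\frac{|U'|}B\,dz\le C\{t^{9/2}n^{-1/2}+(pt)^{-1/2}\}\to0.$$
Since $B$ increases with $z$, the supremum of $|U|/B$ over $z\ge1/4$ is at most its value at $1/4$ plus this integral. ∎

By passing to almost surely convergent subsequences, we may treat the data as a deterministic sequence satisfying (a)–(c). Conclusions that hold for all such sequences hold in probability. Later limits in probability are added to this list in the same way.

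**Regular sequences.** Call $h_n$ *regular* if $h_n\ge0$, $h_n(x)\ge ce^{-3x/2}$ for $x\ge0$, and $h_n\to h_{v,a}$ in $\mathcal X$ for some $v>0$ and $a\in(0,1]$. For such a sequence, $m[h_n]/\phi=1+O(1/t)$ on $|y|\le t$.

For $|y|=ut\ge t$ we have $\phi_x(y)\ge\phi(y)$ when $x\le-1$, since the $\mathcal N(0,\sigma^2)$ density at $y$ increases in $\sigma^2$ up to $y^2$. Thus
$$m[h_n](y)\ge\phi(y)\Big(1-\mu\int_{-1}^\infty h_n\Big)+\mu\int_{\log u}^{1+\log u}\phi_x(y)h_n\,dx\ge\frac{\phi(y)}2+\frac{c\mu}{tu^{5/2}}.\tag{A.5}$$
On this range it follows that $|g[\Delta]|/m[h_n]\le C\|\Delta\|u^{3/2}$ for all $\Delta\in\mathcal X$.

Put $m_*(y)=\phi(y)+(\mu/t)1\{|y|>t\}$, and define
$$\Lambda_n(h)=\frac1p\sum_{i=1}^n\log\frac{m[h](y_i)}{m_*(y_i)},\qquad \Lambda(h)=-v(h)+\int_{(1,\infty)}\log J[h]\,dF.$$
The likelihood of $(k,\tau)$ is proportional to $e^{p\Lambda_n(h)}$. On the Pareto functions,
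$$\Lambda(h_{v,a})=-v+q\{\log(va/2)-(1+a)\ell\}.\tag{A.6}$$

**LEMMA A.2.** *Let $h_n$ be regular with limit $h$, and let $\Delta_n\to\Delta$ and $\tilde\Delta_n\to\tilde\Delta$ in $\mathcal X$. Then $\Lambda_n(h_n)\to\Lambda(h)$, and the directional derivatives satisfy*
$$\Lambda_n'(h_n)\Delta_n\to\Lambda'(h)\Delta:=-v(\Delta)+\int_{(1,\infty)}\frac{J[\Delta]}{J[h]}\,dF,$$
$$\Lambda_n''(h_n)(\Delta_n,\tilde\Delta_n)\to-\int_{(1,\infty)}\frac{J[\Delta]J[\tilde\Delta]}{J[h]^2}\,dF.$$

*Proof.* Write $m=m[h_n]$. The three summands are $\log(m/m_*)$, $g[\Delta_n]/m$ and $-g[\Delta_n]g[\tilde\Delta_n]/m^2$.

On $|y|\le t$ they equal $g[h_n]/\phi$, $g[\Delta_n]/\phi$ and $0$, up to errors $O((\mu W/\phi)^2)$. These errors are negligible by (c). By (b), uniformly in $\Delta$,
$$\frac1p\sum_{|y_i|\le t}\frac{g[\Delta](y_i)}{\phi(y_i)}=-v(\Delta)+o(1)\|\Delta\|.\tag{A.7}$$

On $|y|=ut>t$ the summands are bounded in absolute value by $Cu^3$, by (A.2) and (A.5). They converge to the stated integrands locally uniformly in $u>1$, by (A.4) and because $t\phi(ut)/\mu\to0$ there. Now apply (a). ∎

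**Central sequences.** Put $a^\circ=a_*$ if $k\sim Q$, and $a^\circ=1$ if $k$ is fixed. Put $\nu^\circ=qa^\circ/M_{a^\circ}$. Call a sequence of hyperparameters *central* if $(\nu,a)\to(\nu^\circ,a^\circ)$.

**LEMMA A.3.** *Along a central sequence, $x_0\ge\rho-C$ and $h$ is regular with limit $h_{q,a^\circ}$. There is a sequence $\epsilon_n\to0$ such that*
$$\mathcal C_n=\{(k,\tau):|\nu-\nu^\circ|+|a-a^\circ|\le\epsilon_n\}$$
*has posterior probability at least $1-n^{-2}$.*

*Proof.* Log-concavity and $|a_k|\le1$ give
$$\nu e^{-|x|}\le h(x)\le\nu e^{-ax}.$$
The logarithm of the product of the last $k-1$ factors is symmetric, so
$$\mu\int_0^\infty h\ge\tfrac12\mathbb P(\log\eta_{i1}>x_0)\ge c\min(1,e^{-x_0}).$$
Hence $x_0\ge\rho-C$ whenever $\int_0^\infty h$ is bounded. This applies if $\nu$ and $a$ have positive finite limits. Theorem 3.1 and dominated convergence then show that $h$ is regular, with limit $(\lim\nu)e^{-(\lim a)x}$. This proves the first claim.

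Now take any sequence of hyperparameters. We have
$$\int_{-\infty}^0e^{2x}h\le\nu\le\int_0^\infty h\le v(h)/G(0),$$
so $\|h\|\le Cv(h)$. The inequality $\log(1+s)\le s$, with (A.7) and (A.2), gives
$$\Lambda_n(h)\le-v(h)/2+C\log\{1+Cv(h)\}.$$
So $\Lambda_n(h)\to-\infty$ if $v(h)\to\infty$. If $v(h)$ is bounded, then $x_0\to\infty$, and we pass to a subsequence on which $(\nu,a)$ converges. There are three cases.

- Suppose $\nu\to0$. For $|y|\ge t$,
$$(t/\mu)g[h](y)\le C\int_{-\infty}^0e^{2x}h+\int_0^\infty e^{-x}h\le C\nu.$$
So $m[h]/m_*$ is bounded there, and tends to zero uniformly on $|y|\ge(1+\delta)t$ for each $\delta>0$. As $q>0$, we get $\Lambda_n(h)\to-\infty$.
- Suppose $\lim\nu>0$ and $a\to0$. Then $h$ tends pointwise to a positive constant. Fatou's lemma contradicts the boundedness of $v(h)$.
- Otherwise $h$ is regular, and $\Lambda_n(h)$ tends to a value of (A.6). If $k$ is fixed, the limit of $a$ must be one.

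Over the possible limits, (A.6) has its unique maximum $\Lambda^\circ$ at $(v,a)=(q,a^\circ)$. Consequently, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $\Lambda_n\le\Lambda^\circ-2c_\epsilon$ outside the $\epsilon$-neighborhood of $(\nu^\circ,a^\circ)$.

It remains to bound the normalizing constant from below. If $k$ is fixed, let $k_n=k$. Otherwise let $k_n=1$ if $a_*=1$, and $k_n=\lceil\rho/I(a_*)\rceil$ if $a_*<1$. Choose $x_n>0$ with $f_{k_n}(x_n)=\mu\nu^\circ$.

Theorem 3.1 gives first $x_n=O(\rho)$, and then $k_nI(\alpha_{k_n}(x_n))=\rho+O(\log\rho)$. So all sequences with $k=k_n$ and $x_0\in[x_n,x_n+1/\rho]$ are central, and $\Lambda_n\to\Lambda^\circ$ uniformly on this set. Its prior probability is at least $e^{-C\rho}=e^{-o(p)}$.

The posterior mass outside the $\epsilon$-neighborhood is thus eventually at most $e^{-c_\epsilon p}\le n^{-2}$. Let $\epsilon$ decrease slowly. ∎

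Any limit proved along all central sequences holds uniformly on $\mathcal C_n$.

### A.3 Proofs of Theorems 4.1 and 4.2

Along a central sequence, Theorem 3.1 gives $\alpha_k(x_0)\to a^\circ$ and $x_0=O(\rho)$. Hence
$$x_0/k\to(\pi/2)\tan(\pi a^\circ/2)\in(0,\infty],\qquad kI(\alpha_k(x_0))=\rho+O(\log\rho).$$
Since $\log(1/\tau)=x_0-\log t$, parts 2 and 3 of Theorem 4.1 follow.

**An expansion near index one.** From now on $a^\circ=1$. Then $k=o(\rho)$, and $x_0\sim\int_0^{x_0}\alpha_k\sim\rho$.

Apply $\Gamma(s+1)=s\Gamma(s)$ in (A.1), starting from $f_1\propto\operatorname{sech}x$ or $f_2\propto x/\sinh x$. Uniformly in $k$ and $x\ge1$, this gives
$$f_k(x)=c_ke^{-x+P_k(x)}\{1+O(e^{-2x})\},\qquad P_k(x)=\frac12\sum_j\log\Big(x^2+\frac{\pi^2j^2}4\Big),\tag{A.8}$$
where $j$ runs over the $k-1$ integers $2-k,4-k,\dots,k-2$.

Put $d=P_k'(x_0)$. Since $k=o(x_0)$,
$$d=\frac{k-1}\rho\{1+o(1)\},\qquad P_k''(x)=-\frac{k-1}{x^2}\{1+o(1)\}\ \text{ uniformly on }x\ge x_0/2.$$
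Thus, for $x\ge-x_0/2$,
$$h(x)=\nu e^{-(1-d)x+r(x)}\{1+O(e^{-x_0})\}.$$
Here $-Cd\,x^2/\rho\le r(x)\le0$, and $r(x)=-\{1+o(1)\}d\,x^2/(2\rho)$ for fixed $x$.

On $x<-x_0/2$, any function bounded by $C(1+x^2)e^{-x}$ has norm $O(x_0^2e^{-x_0/2})=o(\rho^{-2})$. Dominated convergence on the remaining range gives
$$\Big\|h-\nu e^{-(1-d)x}+\frac{\nu d}{2\rho}x^2e^{-x}\Big\|=o(k/\rho^2).\tag{A.9}$$

**Comparison with a matched horseshoe.** Let $k\ge2$, and define $\tilde x>0$ by $f_1(\tilde x)=f_k(x_0)$. Then $\tilde x=\rho+O(1)$. The horseshoe $\tilde h(x)=f_1(\tilde x+x)/\mu$ is central and has the same $\nu$. Applying (A.9) to both functions gives
$$(h-\tilde h)/d\to\nu^\circ xe^{-x}\quad\text{in }\mathcal X.$$

This limit equals $-\partial_ah_{v,a}$ plus a multiple of $\partial_vh_{v,a}$, evaluated at $(q,1)$. At that point (A.6) has $v$-derivative $0$ and $a$-derivative $q(1-\ell)$. Convex combinations of $h$ and $\tilde h$ are regular, so the mean value theorem and Lemma A.2 give
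$$\Lambda_n(h)-\Lambda_n(\tilde h)=\frac{k-1}\rho\{q(\ell-1)+o(1)\}.\tag{A.10}$$

For each $k$, the map $x_0\mapsto\tilde x$ is injective, with derivative $a/\tanh\tilde x\to1$. Since $x_0\ge\tilde x-C$, the prior density at $x_0$ is at most $C$ times that at $\tilde x$. If $\ell<1$, changing variables therefore gives, for all $j\ge2$,
$$\Pi(\{k=j\}\cap\mathcal C_n\mid y)\le C\,\frac{Q(j)}{Q(1)}\,e^{-cp/\rho}\,\Pi(k=1\mid y).$$
Summing over $j$ proves part 1 of Theorem 4.1, because $p/\rho\to\infty$.

**Bayes factors.** Fix $k\geq2$. By Lemma A.3, the marginal likelihoods of depths $k$ and $1$ are, up to factors $1+o(1)$, integrals over $\{x_0>0:|\nu-\nu^\circ|\le\epsilon_n\}$, with a common $\epsilon_n\to0$. Sequences in these sets are central, and the matching maps one set onto the other.

By (A.8), $x_0=\tilde x+(k-1)\log\rho+O(1)$. The ratio of prior densities is thus of exact order $\rho^{-(k-1)}$. Together with (A.10) and $p/\rho\to\infty$, this proves Theorem 4.2. ∎

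### A.4 Proof of Theorem 4.3

Assumption 1 holds with $F=\delta_e$ and $q=\ell=1$. Let $T$ be the larger root of $2T\phi(T)=\mu$. Then $T^2=2\rho+\log(4\rho/\pi)+o(1)$, so $T-t\to0$ and
$$\log\frac AT=1+\frac{4\zeta-9+6e^{-2}}{2T^2}+o(1/\rho).\tag{A.11}$$

Define $\Psi_n(v,a)=\Lambda_n((T/t)^ah_{v,a})$. By Lemma A.2 and (A.6), its Hessian tends to minus the identity along any sequence $(v,a)\to(1,1)$. We need its gradient at $(1,1)$ to within $o(1/\rho)$.

**Step 1: the Pareto marginal.** Put $g_a=g[(T/t)^ah_{1,a}]$. With $\sigma^2=1+\lambda^2$,
$$g_a(y)=\frac{\mu aT^a}{M_a}\int_0^\infty\{\sigma^{-1}\phi(y/\sigma)-\phi(y)\}\lambda^{-1-a}\,d\lambda.$$
As $|y|\to\infty$, the range $\sigma\le2$ contributes $O(e^{-y^2/10})$ to the integral. So does the subtracted term on $\sigma>2$. On $\sigma>2$,
$$\lambda^{-1-a}d\lambda=\sigma^{-1-a}\{1+(1+a/2)\sigma^{-2}+O(\sigma^{-4})\}\,d\sigma.$$
Using $M_{a+2}=(1+a)M_a$, we obtain
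$$g_a(y)=\frac{\mu a}2\frac{T^a}{|y|^{1+a}}\Big\{1+\frac{(1+a)(2+a)}{2y^2}+O(y^{-4})\Big\},\tag{A.12}$$
$$\int_{|y|>T}g_a=\mu\Big\{1+\frac{a(1+a)}{2T^2}+O(T^{-4})\Big\}.\tag{A.13}$$
These estimates hold uniformly for complex $a$ with $|a-1|\le1/4$. By Cauchy's inequality they may be differentiated at $a=1$.

**Step 2: the gradient.** Write $g=g_1$. Let $\dot g$ denote $g$ for the $v$-derivative and $\partial_ag_a|_{a=1}$ for the $a$-derivative. The corresponding derivative of $\Psi_n$ is $p^{-1}\sum_iS(y_i)$, where $S=\dot g/(\phi+g)$.

We have $|S|\le C\mu W/\phi$ on $|y|\le t$, and $|S|\le C(|y|/t)^{3/2}$ elsewhere. By (A.3), the sum has variance $O(p)$. It therefore differs from its mean by $o_P(p/\rho)$.

Fubini's theorem gives $\int\dot g=0$. So for a null, $\mathbb ES(Z)=-\int\dot g\,g/(\phi+g)$. We claim that
$$\int\dot g\,\Big\{\frac g{\phi+g}-1\{|y|>T\}\Big\}\,dy=o(\mu/\rho).\tag{A.14}$$

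The bounds on $S$ and $g$ show that the region $||y|-T|>1$ contributes $O(\mu t^5e^{-t/2})$. On the rest, write $|y|=T+s/T$ with $|s|\le T$. By (A.12) and the choice of $T$, both $g$ and $\dot g$ equal $\phi(T)\{1+o(1)\}$ uniformly there, while $\phi(y)=\phi(T)e^{-s-s^2/(2T^2)}$.

The expression in braces in (A.14) is then bounded by $Ce^{-|s|}$. It converges to the odd function $(1+e^{-s})^{-1}-1\{s>0\}$. This region thus contributes $o(\phi(T)/T)=o(\mu/\rho)$, which proves (A.14).

By (A.13) and (A.14), up to $o(1/\rho)$ the nulls contribute
$$-1-T^{-2}\ \text{ to }\partial_v\Psi_n,\qquad -\tfrac32T^{-2}\ \text{ to }\partial_a\Psi_n.$$

For a signal, the event $||y|-A|>T/2$ contributes $O(e^{-c\rho})$ to $\mathbb ES$. Off this event $|y|\ge2T$, and by (A.12) the two versions of $S$ are
$$1+O(\rho^{-2})\qquad\text{and}\qquad1-\log\frac{|y|}T+\frac5{2y^2}+O(\rho^{-2}).$$
Expanding about $|y|=A$, their means are $1$ and $1-\log(A/T)+3/A^2$, up to $o(1/\rho)$. Adding the contributions and using (A.11), we find
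$$\rho\,\nabla\Psi_n(1,1)\to\big(-\tfrac12,\ \tfrac32-\zeta\big).\tag{A.15}$$

**Step 3: the departure from a Pareto tail.** We have $v(e^{-ax})=M_a/a$ and $J[e^{-ax}](e)=\frac12M_ae^{-1-a}$. Differentiate each twice at $a=1$, and write $M,M',M''$ for the value and derivatives of $M_a$ there. Since $\nu^\circ=1/M$,
$$\Lambda'(h_{1,1})(\nu^\circ x^2e^{-x})=-\frac{M''-2M'+2M}M+\frac{M''-2M'+M}M=-1.$$

For a central sequence, define $\tilde v$ by $\nu e^{-(1-d)x}=(T/t)^{1-d}h_{\tilde v,1-d}(x)$, so that $\tilde v\to1$. By (A.9), the mean value theorem and Lemma A.2,
$$\Lambda_n(h)=\Psi_n(\tilde v,1-d)+\frac d{2\rho}+o(k/\rho^2).$$

**Step 4: selection.** Put $b=\rho(\tilde v-1)$. Taylor's theorem, (A.15) and $\rho d=(k-1)\{1+o(1)\}$ give
$$
\begin{aligned}
\rho^2\{\Lambda_n(h)-\Psi_n(1,1)\}&=-\frac b2-\frac{b^2}2+(\zeta-1)(k-1)-\frac{(k-1)^2}2+o(b^2+k^2)\\
&=\text{const}-\frac{(b+\frac12)^2}2-\frac{(k-\zeta)^2}2+o(b^2+k^2).
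\end{aligned}
$$
The remainder is uniform on $\mathcal C_n$. Hence, on $\mathcal C_n\cap\{k\ne k^*\}$, this expression stays a fixed amount below its limit at $k=k^*$, $b=-1/2$.

For $k=k^*$, the derivative of $\log\tilde v$ in $x_0$ tends to $-1$, uniformly over $x_0>0$ with $\nu\in[\nu^\circ/2,2\nu^\circ]$. So there is an interval of $x_0$ of length $\rho^{-2}$ on which $b\to-1/2$. Sequences in it are central, and its prior probability is at least $e^{-C\rho}$. Therefore
$$\Pi(k\ne k^*\mid y)\le n^{-2}+\exp(C\rho-cp/\rho^2)\to0.\qquad∎$$

### A.5 Proof of Theorem 4.4

Here $a$ denotes $a^\circ$. Given $(k,\tau)$, put $z=\lambda^2/(1+\lambda^2)$, $m=m[h]$ and
$$V_j(y)=\mu\int z^j\phi_x(y)h(x)\,dx\quad(j=1,2),\qquad \omega=V_1/m.$$
The conditional posterior mean of a coordinate is $y\,\omega(y)$, and its second moment is $(V_1+y^2V_2)/m$.

The kernel $z\phi_x$ obeys the bounds in (A.2). So, uniformly on $\mathcal C_n$, we have $V_j\le C\mu W$ and, as in (A.4),
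$$(t/\mu)V_j(ut)\to\tfrac12qa\,u^{-1-a},\qquad (t/\mu)g[h](ut)\to\tfrac12qa\,u^{-1-a}\tag{A.16}$$
locally uniformly in $u>0$. Since $h\le Ce^{-x}$ for $x\le0$, the first bound in (A.2) also gives
$$V_j(y)\le C\mu t\langle y\rangle^{-2}\qquad(|y|\le t).\tag{A.17}$$

Let $\bar\omega$ be the posterior average of the function $\omega$ over $(k,\tau)$. Then $\hat\theta_i=y_i\bar\omega(y_i)$, and (3.2) rejects when $\bar\omega(y_i)>1/2$. Put $\beta=\mu qa/(2t)$. Lemma A.3 and (A.16) give
$$\bar\omega=\{1+o(1)\}\frac\beta{\phi+\beta}\ \text{ on }||y|-t|\le1,\qquad \bar\omega\le\frac{C\mu W}\phi\le\frac Ct\ \text{ on }|y|\le t.$$
They also give $\bar\omega(ut)\to1$ locally uniformly in $u>1$.

**Part 1.** Nulls outside the window $||y|-t|\le1$ are negligible, because
$$n\,\mathbb E\big[Z^2(\mu W/\phi)^2(Z)1\{|Z|<t-1\}+Z^21\{|Z|>t+1\}\big]=O(pt^7e^{-t})=o(p/\rho).\tag{A.18}$$
Inside the window, the substitution $r=\phi(y)/\beta$ gives
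$$n\int_{||y|-t|\le1}y^2\Big(\frac\beta{\phi+\beta}\Big)^2\phi\,dy\sim2n\beta t\int_0^\infty\frac{dr}{(1+r)^2}=aqp.$$
The corresponding sum over the nulls has independent terms bounded by $(t+1)^2$. Its variance is thus $O(p\rho)=o(p^2)$, which proves part 1.

**Part 2.** For each $r>0$, the number of nulls with $\phi(y_i)<r\beta$ is binomial. By Mills' ratio, its mean is asymptotic to
$$2nr\beta/t=raqp/(2\rho)\to\infty.$$
By the estimates for $\bar\omega$ and (A.18), the number of false discoveries lies between the counts for $r=1-\epsilon$ and $r=1+\epsilon$, up to $o_P(p/\rho)$. Let $\epsilon\to0$. The number of true discoveries follows from the estimates for $\bar\omega$ and Lemma A.1(a).

**Part 3.** The conditional second moment never exceeds $1+y_i^2$. So the nulls with $|y_i|>t$ contribute $O_P(pt)=o_P(p\rho)$, and the complement of $\mathcal C_n$ contributes $o_P(1)$.

For $|y|=ut\le t$, (A.16) and (A.17) show that
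$$\frac{\phi(y)}{\mu t}\cdot\frac{V_1(y)+y^2V_2(y)}{m(y)}$$
is bounded and tends to $\frac12qa\,u^{1-a}$ locally uniformly in $u\in(0,1]$. Both statements are uniform on $\mathcal C_n$.

Consider the measure $(nt)^{-1}\sum\delta_{|y_i|/t}/\phi(y_i)$, summed over the nulls with $|y_i|\le t$. The mass it gives to a subinterval of $[0,1]$ has mean $2(1-\mu)$ times the length, and variance $O(1/(pt^3))$. The measure therefore converges weakly in probability to twice Lebesgue measure. The remaining sum is then asymptotic to
$$\mu t\cdot nt\cdot qa\int_0^1u^{1-a}\,du=2qp\rho\,\frac a{2-a}.$$

**Part 4.** Now $q=1$. Tweedie's formula gives $y\,\omega(y)-y=m'(y)/m(y)$. The argument for (A.2), applied to the $y$-derivative, gives $|\phi_x'(y)-\phi'(y)|\le CB(x)/y^2$ for $|y|\ge t$. Hence $|m'|\le|y|\phi+C\mu/y^2$ there.

On $\mathcal C_n$ we have $h\ge ce^{-x}$ for $x\ge0$, so the argument for (A.5) gives $m\ge c\mu t/y^2$ for $|y|\geq t$. Consequently $|y|(1-\omega)\le C/t$ on $|y|\ge(1+\delta/2)t$.

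Put $D_i=|\hat\theta_i-y_i|$. Averaging over the posterior gives
$$D_i\le C/t+|y_i|/n^2+Ct\,1\{|y_i|<(1+\delta/2)t\}.$$
For a signal, the last event has probability at most $e^{-\delta^2t^2/8}$. So $\sum D_i^2=o_P(p)$ over the signals, and they contribute $\{1+o_P(1)\}p$ to $\|\hat\theta-\theta_0\|^2$.

Finally,
$$\mathbb E\{(\theta_i-y_i)^2\mid y\}=\mathbb E(1-\kappa_i+y_i^2\kappa_i^2\mid y)\le1+|y_i|D_i.$$
By the Cauchy–Schwarz inequality, the signals contribute $o_P(p\rho)$ to $\mathbb E(\|\theta-\theta_0\|^2\mid y)$. Parts 1 and 3 complete the proof. ∎

## References

Bhadra, A., Datta, J., Polson, N. G., and Willard, B. (2015). The horseshoe+ estimator of ultra-sparse signals. arXiv:1502.00560. Published in *Bayesian Analysis* **12** (2017), 1105–1131.

Bogdan, M., Chakrabarti, A., Frommlet, F., and Ghosh, J. K. (2011). Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. *Annals of Statistics* **39**, 1551–1579.

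Bourgade, P., Fujita, T., and Yor, M. (2007). Euler's formulae for $\zeta(2n)$ and products of Cauchy variables. *Electronic Communications in Probability* **12**, 73–80.

Carvalho, C. M., Polson, N. G., and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* **97**, 465–480.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics* **25**, 631–650.

Han, D. (2026). Higher-order risk comparisons of oracle-calibrated global–local priors. arXiv:2610.24352.

Harkness, W. L. and Harkness, M. L. (1968). Generalized hyperbolic secant distributions. *Journal of the American Statistical Association* **63**, 329–337.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Annals of Statistics* **3**, 1163–1174.

Johnstone, I. M. and Silverman, B. W. (2004). Needles and straw in haystacks: Empirical Bayes estimates of possibly sparse sequences. *Annals of Statistics* **32**, 1594–1649.

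Lee, S. Y., Zhao, P., Pati, D., and Mallick, B. K. (2024). Tail-adaptive Bayesian shrinkage. *Electronic Journal of Statistics* **18**, 4667–4723.

McCullagh, P. and Polson, N. G. (2018). Statistical sparsity. *Biometrika* **105**, 797–814.

Rissanen, J. (1983). A universal prior for integers and estimation by minimum description length. *Annals of Statistics* **11**, 416–431.

Schmidt, D. F. and Makalic, E. (2018). Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electronic Journal of Statistics* **14**. arXiv:2004.05307.

van der Pas, S., Salomond, J.-B., and Schmidt-Hieber, J. (2016). Conditions for posterior contraction in the sparse normal means problem. *Electronic Journal of Statistics* **10**, 976–1000.

van der Pas, S., Szabó, B., and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electronic Journal of Statistics* **11**, 3196–3225.

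Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
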